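# The Training Gradient Norm Can Replace the KL Term in PAC-Bayesian Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds that use the input gradient of a model also contain a capacity term, such as a KL-divergence to the prior or a norm of the weights. We show that this term can be removed for Bayesian learning and for regularized risk minimization. If the data are a mixture of distributions that satisfy a log-Sobolev inequality, then with high probability the generalization gap of the Gibbs posterior is bounded by an average gradient norm measured on the training set. This holds for every prior, architecture and temperature. The underlying exponential inequality is equivalent to the log-Sobolev inequality, and its constant is optimal. For interpolating models, we extend the support vector bound to arbitrary non-convex classes. For arbitrary data, we bound the risk by the sensitivity of the loss to random augmentations of the training points. For interpolators, the last two bounds are tight up to factors that do not depend on the model.

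## 1 Introduction

Deep nets that react little to small changes of their inputs tend to generalize well (Novak et al., 2018; Jiang et al., 2019). Most generalization bounds measure this reaction by a worst-case Lipschitz constant, and Bartlett et al. (2017) asked whether an empirical average can be used instead. Gat et al. (2022) brought log-Sobolev inequalities on the input space to this question and obtained a PAC-Bayesian bound with an average gradient norm. Their bound averages over the unknown data distribution and retains the full KL-divergence to the prior. They left open the treatment of the KL term, as well as the relation between hypercontractivity and generalization.

We prove that the gradient norm on the training set can take the place of the KL term. Suppose the data are a mixture of $N$ distributions with log-Sobolev constant $\sigma^2$. Draw a model $w$ from the Gibbs posterior on $m$ examples, at inverse temperature $\beta$ per example. With probability $1-\delta$, its training and test errors satisfy

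$$
\mathrm{kl}\big(R_S(w)\,\|\,R_D(w)\big)\le 2\beta^2\sigma^2\,G_t(w)+\frac{2\log(1/\delta)+N\log(m+1)}{m}.\tag{1}
$$

Here $G_t(w)$ is the mean squared input gradient of the loss at the training points, measured at scale $t=2\beta\sigma^2$. The prior, the size of the net, its weight norms and the input dimension do not appear.

A bound of this kind fails for general learning algorithms, because a model can memorize its sample and be flat around every training point. The learners we study, however, cannot prefer $w$ to $w'$ on one sample and $w'$ to $w$ on a nearby sample if both models are insensitive to the difference. Insensitive models therefore occupy well-separated regions of the sample space. Measure concentration leaves little room for many such regions.

We make this precise by showing that a posterior density, once discounted by the gradient term, can be spread to nearby samples without gaining mass (Lemma 3.1). Hypercontractivity then gives an exponential inequality (Lemma 3.2). Two combinatorial forms of the same idea give bounds that survive at zero temperature.

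**Our contributions:** (1) We prove a high-probability PAC-Bayesian bound in which an empirical gradient norm replaces the divergence to the prior (Theorem 3.3). We show that the inequality behind it is equivalent to hypercontractivity (Theorem 4.1). (2) For posterior samples and global regularized minimizers, we bound the test error by the fraction of training points near the margin (Theorem 3.5). For these learners, under a Poincaré inequality, this answers the question of Bartlett et al. with no weight norms left in the bound. (3) For arbitrary data, we bound the risk by a quantity that can be estimated with forward passes on augmented training points (Theorem 3.6). Theorem 4.2 gives converses to the last two bounds.

## 2 Background

The training set $S=(z_1,\dots,z_m)$ consists of independent draws $z_i=(x_i,y_i)$ from $D$, with $x_i\in\mathbb R^d$. Parameters $w$ range over a standard Borel space, and all given functions are Borel. The training loss $\ell(w,z)\in[0,\infty)$ is continuous in $x$ and may be unbounded. We evaluate models by any function $\chi(w,z)\in[0,1]$, such as the zero-one error, and write

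$$
R_D(w)=\mathbb E_{z\sim D}\,\chi(w,z),\qquad R_S(w)=\frac1m\sum_{i=1}^m\chi(w,z_i).
$$

The data distribution is a mixture $D=\sum_{j=1}^N\pi_jD_j$. Except in Section 3.2, each $D_j$ has a fixed label and an absolutely continuous input law $\mu_j$. Components may overlap or share a label, and we assume no balance between them.

Let $c=(c_1,\dots,c_m)$ record the hidden components of the examples. Let $m_j$ count the examples from component $j$, and put $\hat\pi_j=m_j/m$. There are at most $(m+1)^{N-1}$ possible count vectors.

### 2.1 PAC-Bayesian bounds

Given a prior $p$ and $\beta>0$, the Gibbs posterior is

$$
q_S(dw)=\frac{1}{Z(S)}\exp\Big(-\beta\sum_{i=1}^m\ell(w,z_i)\Big)\,p(dw).
$$

It minimizes the bounds of Alquier et al. (2016) and Gat et al. (2022) with parameter $\lambda=\beta m$. For the log-loss and $\beta=1$ it is the Bayesian posterior.

Write $\mathrm{kl}(a\|b)$ for the divergence between Bernoulli distributions, and $\mathrm{kl}_+(a\|b)=\mathrm{kl}(\min\{a,b\}\|b)$. For every fixed $w$ (Seeger, 2002; Maurer, 2004),

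$$
\mathbb E_S\,e^{m\,\mathrm{kl}(R_S(w)\|R_D(w))}\le m+1.\tag{2}
$$

The usual PAC-Bayesian argument transfers (2) to a posterior $q$ at the price $KL(q\|p)$.

### 2.2 Measure concentration and hypercontractivity

Let $\mathrm{Ent}[F]=\mathbb E[F\log F]-\mathbb E[F]\log\mathbb E[F]$. An absolutely continuous probability measure $\mu$ on $\mathbb R^n$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\sigma^2)$ if, for all bounded Lipschitz $f$,

$$
\mathrm{Ent}_\mu[e^f]\le\frac{\sigma^2}{2}\,\mathbb E_\mu\big[\|\nabla f\|^2e^f\big].
$$

It suffices to check smooth compactly supported $f$. Gaussians with covariance at most $\sigma^2I$ satisfy this inequality. It passes to products with the same constant, and it implies the Poincaré inequality $\mathrm{Var}_\mu f\le\sigma^2\,\mathbb E_\mu\|\nabla f\|^2$ (Ledoux, 2001).

**Theorem 2.1** (Bobkov, Gentil and Ledoux, 2001). *Let $Q_sf(x)=\inf_{x'}\{f(x')+\|x-x'\|^2/(2s)\}$. If $\mu$ satisfies $\mathrm{LSI}(\sigma^2)$, then for all bounded measurable $f$ and all $s>0$,*

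$$
\|e^{Q_sf}\|_{L^{1+s/\sigma^2}(\mu)}\le\mathbb E_\mu e^f .
$$

## 3 PAC-Bayesian bounds without a capacity term

We first treat all training inputs as one vector $x\in\mathbb R^n$. Let $H_w(x)$ be real-valued and continuous in $x$, and assume that $Z(x)=\int e^{-H_w(x)}p(dw)$ is finite for all $x$. Put $q_x(dw)=e^{-H_w(x)}p(dw)/Z(x)$. For $\tau>0$ define

$$
\Gamma_w(x)=\sup_u\Big\{H_w(x+u)-H_w(x)-\frac{\|u\|^2}{2\tau}\Big\},\qquad
g_w(x)=\frac{e^{-H_w(x)-\Gamma_w(x)}}{Z(x)}.
$$

For linear $H_w$ we have $\Gamma_w=\frac\tau2\|\nabla H_w\|^2$.

The difficulty lies in $Z$. Models that have negligible posterior weight at $x$ may dominate at a nearby sample, so the observed gradients do not control how fast $Z$ grows.

**1) Controlling the partition function:** We avoid any regularity assumption on $Z$ by moving all models at once, each in its own direction.

**Lemma 3.1.** *Let $\bar g_w(x)=\sup_u g_w(x+u)\,e^{-\|u\|^2/\tau}$. Then $\int\bar g_w(x)\,p(dw)\le1$ for every $x$.*

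*Proof.* Suprema of Borel functions over one variable are universally measurable and have universally measurable approximate maximizers (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). By monotone convergence it therefore suffices to prove

$$
\int g_w(x+u_w)\,e^{-\|u_w\|^2/\tau}\,p(dw)\le1\tag{3}
$$

for every bounded measurable map $w\mapsto u_w$. Set

$$
b_w=\exp\Big(-H_w(x+u_w)-\Gamma_w(x+u_w)-\frac{\|u_w\|^2}{2\tau}\Big),\qquad \nu(dw)=b_w\,p(dw).
$$

The definition of $\Gamma_v(x+u_v)$, with displacement $u-u_v$, gives for all $v$ and $u$

$$
e^{-H_v(x+u)}\ge b_v\exp\Big(\frac{\langle u,u_v\rangle}{\tau}-\frac{\|u\|^2}{2\tau}\Big).\tag{4}
$$

Taking $u=0$ shows that $\nu$ is finite. We may assume $\nu\neq0$.

Let $k(v,w)=e^{\langle u_v,u_w\rangle/\tau}$ and $\Lambda(w)=\int k(v,w)\,\nu(dv)$. Both are bounded above and away from zero. Integrating (4) over $v$ with $u=u_w$ gives

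$$
Z(x+u_w)\ge e^{-\|u_w\|^2/(2\tau)}\Lambda(w).
$$

Hence the left side of (3) is at most $I=\int\Lambda^{-1}d\nu<\infty$.

The kernel $k-1=\sum_{j\ge1}\langle u_v^{\otimes j},u_w^{\otimes j}\rangle/(j!\,\tau^j)$ is positive semidefinite. Using this fact and then the arithmetic-geometric mean inequality,

$$
I^2\le\iint\frac{k(v,w)}{\Lambda(v)\Lambda(w)}\,\nu(dv)\nu(dw)
\le\iint k(v,w)\,\frac{\Lambda(v)^{-2}+\Lambda(w)^{-2}}2\,\nu(dv)\nu(dw)=I .
$$

Thus $I\le1$. ∎

**2) Applying hypercontractivity:** The next lemma transfers any exponential moment bound for fixed models to the posterior.

**Lemma 3.2.** *Let $\mu$ satisfy $\mathrm{LSI}(\sigma^2)$, and suppose $\mathbb E_{x\sim\mu}e^{\phi(w,x)}\le1$ for every $w$. Then, with $\theta=\tau/(\tau+2\sigma^2)$,*

$$
\mathbb E_{x\sim\mu}\,\mathbb E_{w\sim q_x}\,e^{\theta\phi(w,x)-\Gamma_w(x)}\le1.\tag{5}
$$

*Proof.* The definition of $\bar g_w$ gives $\log g_w\le Q_{\tau/2}\log\bar g_w$. Apply Theorem 2.1 to $\log\bar g_w$ truncated to $[-M,M]$. Since $1+\tau/(2\sigma^2)=1/(1-\theta)$, we get

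$$
\|\min\{g_w,e^M\}\|_{1/(1-\theta)}\le\mathbb E_\mu\bar g_w+e^{-M}.
$$

Let $M\to\infty$. By Hölder's inequality,

$$
\mathbb E_\mu\big[g_we^{\theta\phi(w,\cdot)}\big]\le\|g_w\|_{1/(1-\theta)}\le\mathbb E_\mu\bar g_w .
$$

Integrate over $w\sim p$ and use Lemma 3.1. ∎

We now return to learning. For $t>0$, the mean squared training gradient at scale $t$ is

$$
G_t(w)=\frac1m\sum_{i=1}^m\frac2t\,\sup_u\Big\{\ell(w,x_i+u,y_i)-\ell(w,x_i,y_i)-\frac{\|u\|^2}{2t}\Big\}.
$$

Put $G_0(w)=\frac1m\sum_i\|\nabla_x\ell(w,z_i)\|^2$. If $\nabla_x^2\ell\preceq\kappa I$ and $\kappa t<1$, then $G_t\le G_0/(1-\kappa t)$. If the loss is only Lipschitz in $x$, as for ReLU nets, then $G_t\to G_0$ as $t\to0$ whenever the training gradients exist.

**Theorem 3.3.** *Suppose each $\mu_j$ satisfies $\mathrm{LSI}(\sigma^2)$. Fix any prior, any $\beta,t\in(0,\infty)$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every distribution $q$ satisfies*

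$$
\begin{aligned}
\mathrm{kl}\big(\mathbb E_qR_S\,\|\,\mathbb E_qR_D\big)\le{}&\beta\Big(\beta\sigma^2+\frac t2\Big)\mathbb E_qG_t\\
&+\Big(1+\frac{2\beta\sigma^2}{t}\Big)\frac{KL(q\|q_S)+\log(1/\delta)}{m}+\frac{N\log(m+1)}m .
\end{aligned}
$$

*For $q=q_S$ the KL term is zero. The bound without expectations and without the KL term holds for a single draw $w\sim q_S$, with probability at least $1-\delta$ over $(S,w)$.*

*Proof.* Take $H_w=\beta\sum_i\ell(w,z_i)$ and $\tau=t/\beta$. Then $\Gamma_w=\frac12\beta tmG_t(w)$ and $1/\theta=1+2\beta\sigma^2/t$.

Let $\phi(w,S)=m\,\mathrm{kl}(R_S(w)\|R_D(w))$, and let $P_c$ be the probability of the count vector of $c$. Since $\phi$ is symmetric in the examples, $\mathbb E[e^{\phi(w,S)}\mid c]$ depends on $c$ only through its counts. By (2) it is at most $(m+1)/P_c$.

Given $c$, the labels are fixed and the inputs have law $\bigotimes_i\mu_{c_i}$, which satisfies $\mathrm{LSI}(\sigma^2)$. Apply Lemma 3.2 conditionally to $\phi-\log((m+1)/P_c)$, and average over $c$. Since $\mathbb E[1/P_c]\le(m+1)^{N-1}$, Jensen's inequality yields

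$$
\mathbb E_S\,\mathbb E_{w\sim q_S}\,e^{\theta\phi-\Gamma_w}\le\mathbb E\Big[\Big(\frac{m+1}{P_c}\Big)^{\theta}\Big]\le(m+1)^{N\theta}.
$$

Markov's inequality over $(S,w)$ gives the single-draw bound. Markov's inequality over $S$ and the Donsker–Varadhan formula give, for all $q$,

$$
\theta\,\mathbb E_q\phi\le\mathbb E_q\Gamma_w+KL(q\|q_S)+\log(1/\delta)+\theta N\log(m+1).
$$

Divide by $\theta m$ and use the convexity of $\mathrm{kl}$. ∎

The choice $t=2\beta\sigma^2$ gives (1). For a loss with $\nabla_x^2\ell\preceq\kappa I$, the choice $t=m^{-1/2}$ gives, with the other parameters fixed,

$$
\mathrm{kl}(R_S(w)\|R_D(w))\le\big(1+O(m^{-1/2})\big)\,\frac{\beta^2\sigma^2}{m}\sum_{i=1}^m\|\nabla_x\ell(w,z_i)\|^2+O(m^{-1/2}).
$$

The worst-case constant $\kappa$ affects only the lower-order terms.

The proof uses only the symmetry and the exponential moment of $\phi$, so it also applies to the exponential moments used for unbounded risks. Moreover, subtracting a fixed continuous function $\ell_0(z)$ from the loss leaves $q_S$ unchanged. One may therefore compute $G_t$ from $\ell-\ell_0$, for example relative to a reference net chosen before seeing $S$.

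Equation (1) also gives a law of robustness on average. Suppose $\sigma^2=1/d$, the last term of (1) is at most $\epsilon^2$, and the sampled net has a generalization gap of $\epsilon$. Pinsker's inequality then forces $G_t\ge\epsilon^2d/(2\beta^2)$. The lower bound of Bubeck and Sellke (2021) concerns the worst-case gradient and decays as parameters are added. For Gibbs samples, the present bound holds at every model size.

### 3.1 Interpolating models

The factor $\beta^2$ prevents Theorem 3.3 from reaching exact interpolation. We now allow $\beta\in(0,\infty]$, with $\infty\cdot0=0$, and consider two learners.

- The **sampler** draws $w\sim q_S$. For $\beta=\infty$ it draws from the prior conditioned on zero training loss.
- The **minimizer** returns a global minimizer, of finite value, of $J_S(w)=\Omega(w)+\beta\sum_i\ell(w,z_i)$. The regularizer $\Omega$ is arbitrary but independent of $S$. Ties are broken by a fixed total order, and we assume the resulting map is Borel. The case $\beta=\infty$ includes minimum-norm interpolation.

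A learner may return nothing on some samples. The bounds are then understood to hold, and expectations involving $w$ are restricted to the event that there is an output.

**Lemma 3.4.** *Each learner can be realized, using auxiliary randomness independent of $S$, by a state $\omega(S)$ that determines $w$ and by sets $A_i(\omega,z)$ with the following properties. Write $A(S)=\prod_iA_i(\omega(S),z_i)$.*

1. *$A_i(\omega(S),z_i)=\{z':\ell(w,z')\le\ell(w,z_i)+\varepsilon_i\}$. For the minimizer, and whenever $\beta=\infty$, we have $\varepsilon_i=0$. Otherwise, given $(S,w)$, the $\varepsilon_i$ are independent exponential variables of rate $\beta$.*
2. *For fixed auxiliary randomness, if $S'\in A(S)$ and $S\in A(S')$, then $\omega(S)=\omega(S')$.*

*Proof.* For the minimizer let $\omega=w$ and $A_i(w,z)=\{z':\ell(w,z')\le\ell(w,z)\}$. If $S'\in A(S)$ and $S\in A(S')$, the outputs $w,w'$ satisfy

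$$
J_{S'}(w)\le J_S(w)\le J_S(w')\le J_{S'}(w')\le J_{S'}(w).
$$

Both outputs minimize both objectives, so tie-breaking gives $w=w'$.

For the sampler we use rejection sampling with shared randomness, as in Kleinberg and Tardos (2002). Independently draw $w_1,w_2,\ldots\sim p$ and exponential thresholds $T_{n,i}$ of rate $\beta$, equal to zero if $\beta=\infty$. Let $A_i(n,z)=\{z':\ell(w_n,z')\le T_{n,i}\}$. Let $\omega(S)$ be the first $n$ such that $\ell(w_n,z_i)\le T_{n,i}$ for all $i$.

Then $w_{\omega(S)}\sim q_S$, and property 1 is the memorylessness of the exponential law. If $S'\in A(S)$, then $\omega(S')\le\omega(S)$. This gives property 2. ∎

Call $(x,y)$ **$r$-active** for $w$ if $\ell(w,x+u,y)>0$ for some $\|u\|\le r$. Let $V_S^r(w)$ be the fraction of $r$-active training points, and let $V_D^r(w)$ be the probability that a test point is $r$-active.

For the hinge loss $(1-yf_w(x))_+$, the quantity $V_D^r$ bounds the test error, even under perturbations of size $r$. A training point is inactive as soon as

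$$
y_if_w(x_i)\ge1+r\sup_{\|u\|\le r}\|\nabla_xf_w(x_i+u)\|.
$$

So $V_S^r$ is controlled by the training margins, each compared with its own local gradient norm.

**Theorem 3.5.** *Suppose each $\mu_j$ satisfies the Poincaré inequality with constant $\sigma^2$. Fix $r>0$, $\beta\in(0,\infty]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of the sampler, or of the minimizer, satisfies*

$$
\mathrm{kl}_+\Big(V_S^r(w)\,\Big\|\,\frac{r^2}{r^2+4\sigma^2}\,V_D^r(w)\Big)\le\Delta,\qquad
\Delta=\frac{3N\log(m+1)+\log(1/\delta)}m .
$$

*In particular,*

$$
V_D^r(w)\le\Big(1+\frac{4\sigma^2}{r^2}\Big)\Big(V_S^r(w)+\sqrt{2V_S^r(w)\Delta}+2\Delta\Big).
$$

*Proof.* Put $h=r^2/(r^2+4\sigma^2)$ and $a_j(w)=hV^r_{D_j}(w)<1$.

*Step 1: expansion.* We follow Gromov and Milman (1983). Let $B\subset\mathbb R^d$ be compact and nonempty. Let $b=\mu_j(B)$, and let $b'$ be the measure of the closed $r/2$-neighborhood of $B$. The function $f=\min\{1,2\,\mathrm{dist}(\cdot,B)/r\}$ has variance at least $b(1-b')$, and $\mathbb E\|\nabla f\|^2\le4(b'-b)/r^2$. The Poincaré inequality gives $b(1-b')\le4\sigma^2(b'-b)/r^2$, which rearranges to

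$$
b'\ge\frac{b}{1-h(1-b)}.\tag{6}
$$

*Step 2: packing.* We claim that for every $c$ and every $U\subset\{1,\dots,m\}$,

$$
\mathbb E\Big[\prod_{i\in U}\frac{\mathbf 1\{z_i\text{ is not }r\text{-active for }w\}}{1-a_{c_i}(w)}\,\Big|\,c\Big]\le1.\tag{7}
$$

Fix the auxiliary randomness and the examples outside $U$. Let $\mu_U=\bigotimes_{i\in U}\mu_{c_i}$. Let $C_\omega$ be the set of $(x_i)_{i\in U}$ for which the state is $\omega$ and every example in $U$ is inactive.

Suppose $x\in C_\omega$ and $x'\in C_{\omega'}$ satisfy $\max_i\|x_i-x_i'\|\le r$. Each of the two models then has zero loss on the examples in $U$ of both samples. Thus $S'\in A(S)$ and $S\in A(S')$, and Lemma 3.4 gives $\omega=\omega'$. The sets $C_\omega$ therefore remain disjoint after every coordinate is enlarged by a ball of radius $r/2$. In particular, only countably many are nonempty.

Take a compact subset of $C_\omega$ and enlarge its coordinates one at a time. Just before coordinate $i$ is enlarged, every section along that coordinate consists of inactive points. The section therefore has measure at most $1-V^r_{D_{c_i}}(w)$. By (6) and Fubini's theorem, the enlargement multiplies the measure by at least $1/(1-a_{c_i}(w))$. Inner regularity and disjointness now give

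$$
\sum_\omega\mu_U(C_\omega)\prod_{i\in U}\frac1{1-a_{c_i}(w)}\le1,
$$

where $w$ is the model determined by $\omega$. This proves (7).

*Step 3: averaging over $U$.* Let $k_j$ count the active examples from component $j$. Consider the sets $U$ that omit exactly $n_j$ examples of each component $j$. Among them, the fraction containing no active example is $\prod_j\binom{n_j}{k_j}/\binom{m_j}{k_j}$. Average (7) over these sets, and sum over all $0\le n_j\le m_j$. We obtain

$$
\mathbb E\Big[\prod_jM_j\,\Big|\,c\Big]\le(m+1)^N,\qquad
M_j=\sum_{n=k_j}^{m_j}\frac{\binom n{k_j}}{\binom{m_j}{k_j}}(1-a_j)^{n-m_j}.
$$

We claim that $M_j\ge\frac12\exp\big(m_j\,\mathrm{kl}_+(k_j/m_j\|a_j)\big)$, where the exponent is zero if $m_j=0$. If $k_j\ge m_ja_j$, the term $n=m_j$ suffices. Otherwise, let $B_n$ count the successes in the first $n$ of a sequence of independent Bernoulli$(a_j)$ trials. Then

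$$
M_j=\frac{\sum_{n\le m_j}\Pr(B_n=k_j)}{\Pr(B_{m_j}=k_j)}\ge\frac{\Pr(B_{m_j}\ge k_j)}{\Pr(B_{m_j}=k_j)}.
$$

The numerator is at least $1/2$, because a binomial median is at least the integer part of the mean (Kaas and Buhrman, 1980). The denominator is at most $e^{-m_j\mathrm{kl}(k_j/m_j\|a_j)}$ by the Chernoff bound. This proves the claim.

Next compare two laws on pairs $(j,\text{bit})$. The first has weights $\hat\pi_j$ and success probabilities $\min\{k_j/m_j,a_j\}$. The second has weights $\pi_j$ and success probabilities $a_j$. The bit has mean at most $V_S^r$ under the first law and mean $hV_D^r$ under the second. Data processing gives

$$
m\,\mathrm{kl}_+(V_S^r\|hV_D^r)\le m\,KL(\hat\pi\|\pi)+\sum_jm_j\,\mathrm{kl}_+(k_j/m_j\|a_j).
$$

Each count vector has probability at most $e^{-mKL(\hat\pi\|\pi)}$. Consequently,

$$
\mathbb E\,e^{m\,\mathrm{kl}_+(V_S^r\|hV_D^r)}\le2^N(m+1)^{2N-1}\le(m+1)^{3N}.
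$$

Markov's inequality proves the first statement. The second follows from $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)$ for $a\le b$. ∎

For $r\gg\sigma$, this is essentially the bound that a held-out set of size $m$ would give. The classical support vector bound relies on convexity, which ensures that deleting inactive constraints leaves the solution unchanged. For a deep net, deleting an inactive constraint can move the global minimizer to a different basin. Theorem 3.5 shows that counting nearly active constraints still bounds the risk.

### 3.2 Arbitrary data distributions

Both $G_t$ and $V_S^r$ involve a maximization around each training point. We now replace this maximization by sampling. In this subsection the data lie in any standard Borel space, the components $D_j$ are arbitrary, and the loss need not be continuous.

An *augmentation* is a Markov kernel $K$ on the data space. We say that it has *conductance* at least $\gamma\in(0,1]$ if, for each $j$, there is a $D_j$-reversible kernel $K_j$ such that $K_j(z,B)\le K(z,B)$ whenever $z\notin B$, and

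$$
\int_BK_j(z,B^c)\,D_j(dz)\ge\gamma\,D_j(B)\,D_j(B^c)\quad\text{for all Borel }B.\tag{8}
$$

The augmentation need not preserve the data distribution. For example, $K_j$ may be the Metropolis–Hastings chain with proposal $K$, and this chain never has to be simulated.

Define the training sensitivity

$$
\eta(w)=\frac1m\sum_{i=1}^m\eta_i,\qquad
\eta_i=\mathbb E_{z'\sim K(z_i,\cdot)}\,\psi\big(\ell(w,z')-\ell(w,z_i)\big).
$$

Here $\psi(a)=1-e^{-\beta a_+}$ for the sampler and $\psi(a)=\mathbf 1\{a>0\}$ for the minimizer. Since $0\le\psi\le1$, the sensitivity can be estimated by Monte Carlo.

**Theorem 3.6.** *Suppose $K$ has conductance at least $\gamma$. Fix $\beta\in(0,\infty]$, $s\in(0,1/6]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of the sampler, or of the minimizer, satisfies*

$$
R_D(w)\le(1+11s)\Big(R_S(w)+\frac2\gamma\,\eta(w)\Big)+\frac{3\big(N+\log(2/\delta)\big)}{s\gamma m}.
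$$

*Proof.* Fix $c$ and the auxiliary randomness. We write $\chi(\omega,z)$ and $R_{D_j}(\omega)$ for the values at the model determined by $\omega$. Define the nonnegative factors

$$
Y_i(\omega,z)=1+s\Big(\gamma\big(R_{D_{c_i}}(\omega)-\chi(\omega,z)\big)-2K_{c_i}\big(z,A_i(\omega,z)^c\big)\Big).
$$

The main claim is

$$
\mathbb E\prod_{i=1}^mY_i(\omega(S),z_i)\le1.\tag{9}
$$

*Step 1: replacing points by sets.* Say that a product set $X=X_1\times\dots\times X_m$ *reveals* $\omega$ if some $S\in X$ has $\omega(S)=\omega$ and $X\subset A(S)$. By Lemma 3.4, a product set reveals at most one state.

Independently for each $i$, let $X_i=\{z_i\}$ with probability $1-s$. Otherwise let $X_i=\{z_i,z_i'\}$, with $z_i'\sim K_{c_i}(z_i,\cdot)$. Let $\Phi_i$ be the expectation of $\prod_{l>i}Y_l(\omega,z_l)$, where $\omega$ is the state revealed by

$$
X_1\times\dots\times X_i\times\{z_{i+1}\}\times\dots\times\{z_m\}.
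$$

The product counts as zero if no state is revealed. Then $\Phi_0$ is the left side of (9), and $\Phi_m\le1$. It remains to show $\Phi_{i-1}\le\Phi_i$.

*Step 2: one coordinate.* Condition on $X_1,\dots,X_{i-1}$ and $z_{i+1},\dots,z_m$. Let $v(z)$ be the state revealed when the $i$-th factor is $\{z\}$, with $v(z)=\bot$ if there is none. Put $F(\omega)=\prod_{l>i}Y_l(\omega,z_l)$ and $F(\bot)=0$.

Draw $z\sim D_{c_i}$ and $z'\sim K_{c_i}(z,\cdot)$. This pair is exchangeable. Set

$$
T(z,z')=\mathbf 1\{v(z)\ne\bot,\ z'\in A_i(v(z),z)\},\qquad I=\mathbf 1\{v(z)\neq v(z')\}.
$$

If $T(z,z')=1$, then the factor $\{z,z'\}$ still reveals $v(z)$. Let $F^*$ be the value of $F$ at the state revealed with this factor. Then

$$
F^*\ge\tfrac12(1+I)\big[F(v(z))\,T(z,z')+F(v(z'))\,T(z',z)\big].
$$

Indeed, each term in the bracket is at most $F^*$, and when $I=1$ at most one of them is nonzero. Exchangeability and the inequality $(1+I)T\ge1+I-2(1-T)$ give

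$$
\mathbb EF^*\ge\mathbb E\big[F(v(z))\big(1+I-2(1-T(z,z'))\big)\big].\tag{10}
$$

Let $z''$ be an independent copy of $z$. We have

$$
\begin{aligned}
\mathbb E[F(v(z))\,I]&\ge\gamma\,\mathbb E\big[F(v(z))\,\mathbf 1\{v(z)\ne v(z'')\}\big]\\
&\ge\gamma\,\mathbb E\big[F(v(z))\big(\chi(v(z),z'')-\chi(v(z),z)\big)\big].
\end{aligned}\tag{11}
$$

If $v$ takes finitely many values, the first inequality is (8) summed over its level sets with weights $F$. In general, take refining finite Borel partitions of the state space that separate points and on whose cells the oscillation of $F$ tends to zero. Apply the finite case and use bounded convergence.

For the second inequality, the event $v(z)=v(z'')$ contributes zero to the last expectation, by exchanging $z$ and $z''$. Off this event the difference is at most one.

Combining (10) and (11) gives

$$
(1-s)\,\mathbb EF(v(z))+s\,\mathbb EF^*\ge\mathbb E\big[F(v(z))\,Y_i(v(z),z)\big].
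$$

Averaging over the conditioning yields $\Phi_i\ge\Phi_{i-1}$, which proves (9).

*Step 3: the risk bound.* Average (9) over $c$ and the auxiliary randomness. Given $(c,S,w)$, the variables $\varepsilon_i$ of Lemma 3.4 are independent, and $\Pr(\varepsilon_i<a)=\psi(a)$. Since $K_{c_i}\le K$ off the diagonal,

$$
\mathbb E\prod_i\big(1+s(a_i-b_i)\big)\le1,\qquad
a_i=\gamma R_{D_{c_i}}(w)\in[0,1],\quad b_i=\gamma\chi(w,z_i)+2\eta_i\in[0,3].
$$

On these ranges,

$$
\log(1+s(a-b))\ge\log(1+sa)+\log(1-sb)\ge\frac{sa}{1+s}-\frac{sb}{1-3s}.
$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$
\sum_j\hat\pi_jR_{D_j}(w)\le\frac{1+s}{1-3s}\Big(R_S(w)+\frac2\gamma\eta(w)\Big)+\frac{1+s}{s\gamma m}\log\frac2\delta .\tag{12}
$$

For $J\subset\{1,\dots,N\}$ we have $\mathbb E\,e^{-sm\hat\pi(J)}\le e^{-sm\pi(J)/(1+s)}$. A union bound shows that, with probability at least $1-\delta/2$,

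$$
\sum_j\pi_j\xi_j\le(1+s)\sum_j\hat\pi_j\xi_j+\frac{1+s}{sm}\log\frac{2^{N+1}}\delta
$$

for all $\xi\in\{0,1\}^N$. By linearity the same holds for all $\xi\in[0,1]^N$. Take $\xi_j=R_{D_j}(w)$ and substitute (12). For $s\le1/6$ we have $(1+s)^2/(1-3s)\le1+11s$ and $(1+s)^2+(1+s)\le3$, which finishes the proof. ∎

For $\beta=\infty$ and $\chi=\mathbf 1\{\ell>0\}$, the sensitivity is simply the error on augmented training points. The test error is then at most about $2/\gamma$ times this error, for every model class.

Small augmentations lead back to the gradient norm. Consider one Gaussian component $\mathcal N(a_y,\Sigma_y)$ per label, and let

$$
x'=a_y+\cos\tfrac{\pi}{2n}\,(x-a_y)+\sin\tfrac{\pi}{2n}\,g,\qquad g\sim\mathcal N(0,\Sigma_y).
$$

Rotating the pair $(x-a_y,g)$ by this angle $n$ times gives an independent copy of $x$, so $\gamma=1/n$ satisfies (8) by a union bound. This is the Maurey–Pisier rotation argument (Pisier, 1986). For the sampler with finite $\beta$ and a differentiable loss, $2\eta/\gamma$ tends, as $n\to\infty$, to

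$$
\sqrt{\frac\pi2}\;\frac\beta m\sum_{i=1}^m\big\|\Sigma_{y_i}^{1/2}\nabla_x\ell(w,z_i)\big\|.
$$

## 4 Tightness

**Necessity of hypercontractivity:** Lemma 3.2 has a converse, and its constant cannot be improved. The proof is in Appendix A.

**Theorem 4.1.** *Let $\mu$ be absolutely continuous and $C>0$. Consider the statement that (5) holds with $\theta=\tau/(\tau+C)$ for all $\tau$, $p$, $H$ and $\phi$ as in Lemma 3.2.*

1. *If the statement is true, then $\mu$ satisfies $\mathrm{LSI}(C)$.*
2. *If $C<2$, the statement is false for $\mu=\mathcal N(0,I_n)$ and all large $n$.*

**Accuracy of the certificates:** The empirical quantities in Theorems 3.5 and 3.6 are, on average, bounded in turn by test risks.

**Theorem 4.2.** *Suppose the learner almost surely returns an output $w$ on $m$ examples and an output $w^-$ on $m-1$ examples. Then*

$$
\mathbb E\,V_S^r(w)\le\mathbb E\,V_D^r(w^-).
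$$

*If $K$ preserves $D$, then also $\mathbb E\,\eta(w)\le2\,\mathbb E\,V_D^0(w^-)$.*

*Proof.* Train $w^-$ on $z_1,\dots,z_{m-1}$, with the same auxiliary randomness. If $\ell(w^-,z_m)=0$, then $w=w^-$. For the sampler, the first accepted index is still accepted. For the minimizer, $w^-$ is still optimal, and the set of minimizers can only shrink.

Hence $z_m$ is $r$-active for $w$ only if it is $r$-active for $w^-$. Similarly, $\ell(w,z_m')>\ell(w,z_m)$ requires $\ell(w^-,z_m)>0$ or $\ell(w^-,z_m')>0$. The pair $(z_m,z_m')$ is independent of $w^-$, so both claims follow by exchangeability of the examples. ∎

For an interpolator with $\chi=\mathbf 1\{\ell>0\}$, the leading term of Theorem 3.6 is thus, in expectation, at most $4(1+11s)/\gamma$ times the test error with $m-1$ examples. This holds for every prior, regularizer and architecture.

**Comparison to KL-based bounds:** Let $\beta=\infty$, and let $w^{(n)}$ be drawn from the posterior given the first $n$ examples $S_n$. Then

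$$
\mathbb E\,KL(q_S\|p)=\sum_{n=0}^{m-1}\mathbb E\big[-\log q_{S_n}\{w:\ell(w,z_{n+1})=0\}\big]\ge\sum_{n=0}^{m-1}\mathbb E\,V_D^0(w^{(n)}).
$$

Even an exactly computed KL term pays for the entire learning curve. By Theorem 4.2, our certificates pay only for its last point.

The difference can be large. For inputs on the line, cut $\mathbb R$ into $M\gg m^2$ intervals of equal probability and give each an independent random sign. Let $f_w$ be continuous, take values in $[-1,1]$, and equal these signs outside neighborhoods of the endpoints of total probability $1/M$. Call this prior $p_0$, and let $\ell=(1-yf_w(x))/2$. With probability close to one, the training points lie on distinct plateaus.

Take two classes uniform on $[0,1]$ and $[4,5]$, and a model $w^*$ with zero loss within distance one of each class. Use the prior $(1-\epsilon)p_0+\epsilon\delta_{w^*}$ with $\epsilon=2^{-0.9m}$. A draw from $p_0$ fits the sample with probability $2^{-m}$, so the posterior concentrates on $w^*$. The PAC-Bayesian kl bound gives only $1-2^{-0.9}+o(1)>0.46$. Theorem 3.5 with $r=1$ gives $O(\log m/m)$.

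**Role of the assumptions:** The scale $t$ cannot be set to zero. Take $x\sim\mathcal N(0,1)$, independent uniform labels, the prior $p_0$, $\chi=\ell$ and $\beta=1$. With probability close to one, $G_0=0$. Yet the training error is close to $1/(1+e)$ and the test error is $1/2$.

Some restriction on the learner is also necessary. Take $x\sim\mathcal N(0,I_d)$, independent uniform labels, the hinge loss and the linear model $w=\frac2d\sum_iy_ix_i$. As $d\to\infty$ with $m$, $r$ and $t$ fixed, the training margins tend to $2$ and $\|w\|\to0$ in probability. So $G_t=V_S^r=0$ with probability tending to one, while the test error is $1/2$.

## 5 Related work

Gat et al. (2022) bound the exponential moment in a PAC-Bayesian inequality by a population gradient norm, for Gaussian classes with balanced losses and $\beta\le1$. Casado et al. (2024) average the gradient norm over the posterior, under an assumed bound on the cumulant generating function. In their bound it multiplies $KL(q\|p)$. Haddouche et al. (2025) apply functional inequalities in parameter space and obtain parameter gradients. Wei and Ma (2019) and Nagarajan and Kolter (2019) use empirical Jacobians together with weight norms. The robustness bounds of Xu and Mannor (2012) avoid model capacity but pay for a cover of the input space, whose size is typically exponential in its dimension.

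Localized priors and stability arguments give bounds for Gibbs posteriors in terms of the temperature (Catoni, 2007; Lever et al., 2013; Maurer, 2024). Bounds that depend on the temperature alone become vacuous for large $\beta$. Maurer (2025) and Maurer, Mirzaei and Pontil (2026) reach low temperatures by controlling the log-density with respect to the prior. The latter work integrates training losses over all higher temperatures. Our bounds use a single trained model and are not limited by the divergence to the prior. In exchange, they assume a property of the data distribution.

The closest precursor of Theorem 3.3 is an inequality of Aras et al. (2019), which extends work of Efroimovich. It bounds mutual information by average Fisher information under a log-Sobolev inequality. Applied to the channel $S\mapsto q_S$ with one mixture component, it gives $I(w;S)\le\frac12m\beta^2\sigma^2\,\mathbb E\,G_0$. This expectation runs over unseen samples, and the plateau example above shows that it cannot be replaced by the observed value. Lemma 3.1 is what permits a statement about the observed sample.

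Theorem 3.5 is related to the support vector bound (Vapnik, 1998) and to scenario optimization. The averaging over subsets in its proof is modeled on Campi and Garatti (2018). Non-convex scenario bounds require a subsample that reproduces the solution, which is generally found by solving the problem repeatedly (Campi et al., 2018). Our count is read from the solution itself. The use of random sets in Theorem 3.6 was suggested by probabilistic proofs of set-pair inequalities (Tuza, 1987).

Robustness to augmentation is a successful empirical predictor of generalization (Aithal et al., 2021). Wei et al. (2021) use expansion under augmentations to analyze self-training, with a capacity term in their finite-sample bounds. Other capacity-free certificates use additional randomly labeled data (Garg et al., 2021) or cross-fitting (Göring et al., 2026). Gastpar et al. (2024) give obstructions to uniformly tight bounds in overparameterized settings. Theorem 4.2 is compatible with their results because our bounds restrict both the learner and the data.

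## 6 Discussion and future work

For Gibbs posteriors and global regularized minimizers, local insensitivity at the training points certifies generalization without any measure of capacity. The data enter only through the number of mixture components and one constant, $\sigma^2$ or $\gamma$. These quantities are assumptions, and the theorems do not estimate them from the sample. We have not evaluated the bounds on benchmark data.

The bounds do not cover arbitrary outputs of gradient descent. Indeed, the linear counterexample in Section 4 is one gradient step from zero. Theorem 3.3 does cover approximate samplers and variational posteriors, through the term $KL(q\|q_S)$. It remains open which training dynamics satisfy an approximate form of Lemma 3.4 before reaching equilibrium.

## A Proof of Theorem 4.1

**Part 1.** Let $f$ be smooth and compactly supported, and put $P=1+\tau/C=1/(1-\theta)$. Take two models with prior masses $1-\epsilon$ and $\epsilon$, and set $H_0=0$ and $H_1=-f$. Then $\Gamma_0=0$ and $-H_1-\Gamma_1=Q_\tau f$. Choose

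$$
\phi(0,\cdot)=0,\qquad\phi(1,\cdot)=PQ_\tau f-\log\mathbb E_\mu e^{PQ_\tau f}.
$$

Inequality (5) becomes

$$
\mathbb E_\mu\,\frac{1-\epsilon+\epsilon\,e^{Q_\tau f+\theta\phi(1,\cdot)}}{1-\epsilon+\epsilon\,e^f}\le1 .
$$

Equality holds at $\epsilon=0$. Differentiating there gives

$$
\|e^{Q_\tau f}\|_{1+\tau/C}\le\mathbb E_\mu e^f.
$$

Equality holds again at $\tau=0$, and $Q_\tau f=f-\frac\tau2\|\nabla f\|^2+O(\tau^2)$ uniformly. Differentiating at $\tau=0$ gives

$$
\frac1C\,\mathrm{Ent}_\mu[e^f]-\frac12\,\mathbb E_\mu\big[\|\nabla f\|^2e^f\big]\le0,
$$

which is $\mathrm{LSI}(C)$.

**Part 2.** Fix $\rho>1$ and put $s=2\sqrt{\log n}$. Let $p$ be uniform on $\{1,\dots,n\}$, and define

$$
B_w=\{x\in\mathbb R^n:\ x_w\ge\rho s,\ \ x_v\le s\text{ for all }v\ne w\}.
$$

The coordinates other than $w$ are all at most $s$ with probability at least $1-1/n$. So these sets have a common Gaussian measure $b=\exp(-(\rho^2/2+o(1))s^2)$. Any two of them are at distance at least $\sqrt2(\rho-1)s$. Set

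$$
H_w=\alpha\,\mathrm{dist}(\cdot,B_w),\qquad\alpha=\frac{s}{4\sqrt2(\rho-1)},\qquad e^{\phi(w,\cdot)}=\frac{\mathbf 1_{B_w}}b .
$$

On $B_w$ we have $H_w=0$ and $H_v\ge s^2/4=\log n$ for $v\ne w$. Hence $q_x(w)\ge1/2$ there. Since $H_w$ is $\alpha$-Lipschitz, $\Gamma_w\le\tau\alpha^2/2$. The left side of (5) is therefore at least

$$
\frac n2\,b^{1-\theta}e^{-\tau\alpha^2/2}.
$$

Take $\tau=8\rho^2$ and use $1-\theta\le C/\tau$. The logarithm of this quantity is at least

$$
s^2\Big(\frac14-\frac C{16}-\frac{\rho^2}{8(\rho-1)^2}-o(1)\Big).
$$

As $\rho\to\infty$, the constant in the bracket tends to $(2-C)/16>0$. So for a large fixed $\rho$, inequality (5) fails for all large $n$. ∎
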